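# Optimal Distribution Compression with Linearly Many Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution compression replaces $n$ points by a few points with nearly the same averages. The Compress++ procedure of Shetty, Dwivedi and Mackey returns $\sqrt n$ points with $O(\sqrt{\log n/n})$ integration error from $O(n\log^2 n)$ kernel evaluations, and it uses $O(n\log^3 n)$ evaluations for its maximum mean discrepancy guarantee. We remove the logarithms from both the error and the evaluation count. For every bounded kernel and every input, our algorithm returns $\sqrt n$ equally weighted points with $O(1/\sqrt n)$ root-mean-square integration error, using $O(n)$ kernel evaluations and $O(n\log n)$ time in expectation. More generally, we show that the minimax error with $m$ output points and $T$ kernel evaluations is of order $1/m+1/\sqrt{T+m}$. A second algorithm retains the sub-Gaussian guarantee of kernel thinning, up to a universal constant, in $O(n)$ worst-case time and $O(\sqrt n)$ memory.

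## 1 Introduction

When every sample point triggers an expensive downstream computation, a large sample must be compressed before it is used. Keeping $\sqrt n$ of $n$ points at random raises the integration error from order $n^{-1/2}$ to order $n^{-1/4}$. Kernel thinning (KT; Dwivedi and Mackey, 2021, 2022) avoids most of this loss in quadratic time. Compress++ (Shetty et al., 2022) keeps the KT guarantees in near-linear time. Its authors asked whether faster thinning is possible, and for lower bounds describing the trade-off between computation and accuracy. We determine this trade-off up to constants for root-mean-square (RMS) integration error, counting kernel evaluations as they do.

**Problem setup.** The input is a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$, a sequence of $n$ points with empirical distribution $\mathbb P$, and an output size $2\le m\le n$. The output is a sequence of $m$ input points with empirical distribution $\mathbb P_{\rm out}$. We study the integration error $\mathbb P_{\rm out}f-\mathbb Pf$ for $f\in\mathcal H$, and the maximum mean discrepancy
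$$\mathrm{MMD}=\sup_{\|f\|\le1}|\mathbb P_{\rm out}f-\mathbb Pf|.$$

**Our contributions.** Our main algorithm, LandmarkThin, has RMS error $O(1/m)$ and uses $O(m^2)$ kernel evaluations (Thm. 2). Both orders are optimal (Thm. 3). A second algorithm, SweepThin, has the sub-Gaussian error of KT and takes $O(m^2)$ time in total (Thm. 4). The table lists orders for $m=\sqrt n$ and a fixed failure probability. The costs of LandmarkThin are expectations.

| Algorithm | Error | Guarantee | Kernel evaluations | Time |
|---|---|---|---|---|
| KT-split-Compress | $\log n/\sqrt n$ | sub-Gaussian | $n\log n$ | $n\log n$ |
| KT-split-Compress++ | $\sqrt{\log n/n}$ | sub-Gaussian | $n\log^2n$ | $n\log^2n$ |
| GS-Compress | $\sqrt{\log n/n}$ | sub-Gaussian | $n\log n$ | $n^{3/2}$ |
| GS-Thin | $1/\sqrt n$ | sub-Gaussian | $n^2$ | $n^3$ |
| GS-Thin inside Compress++ | $1/\sqrt n$ | sub-Gaussian | $n\log^2n$ | $(n\log n)^{3/2}$ |
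| **SweepThin** | $\sqrt{\log n/n}$ | sub-Gaussian | $n$ | $n$ |
| **LandmarkThin** | $1/\sqrt n$ | RMS | $n$ | $n\log n$ |

The closest work after Compress++ is that of Carrell et al. (2025), who introduced the Gram–Schmidt (GS) algorithms above. The fifth row combines their guarantees with Thm. 3 of Shetty et al. Express (Gong et al., 2026) provides causal thinning in $O(n\log^2n)$ time.

A better halving routine alone cannot remove the logarithms from the Compress++ analysis. Halving $N_j$ points in blocks of size $B_j$ costs order $N_jB_j$ evaluations, and the analysis charges a variance of order at least $1/(N_jB_j)$. Over $\Theta(\log n)$ rounds, Cauchy–Schwarz makes the product of total cost and total charge $\Omega(\log^2n)$. We instead balance each round against a set of landmarks whose size adapts to the data. We prove that both the costs and the variances are then summable over the rounds.

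Several ingredients come from earlier work:

- Our halving step simulates the Gaussian triplet walk of Aden-Ali (2026), which builds on Liu et al. (2022). We run it on a partially independent kernel approximation in the style of Quiñonero-Candela and Rasmussen (2005).
- Our landmark selection is related to recursive Nyström sampling (Musco and Musco, 2017) and estimates scores by random probes (Spielman and Srivastava, 2011). Hayakawa et al. (2023), among others, use Nyström approximations for quadrature.
- SweepThin combines multilevel Monte Carlo (Giles, 2008), two-choice thinning (Dwivedi et al., 2019), and the self-balancing walk (Alweiss et al., 2021).
- Both algorithms use randomized Kaczmarz iterations (Strohmer and Vershynin, 2009).

Sec. 2 gives definitions, Sec. 3 selects the landmarks, and Secs. 4 and 5 present the two algorithms. Proofs are in the appendices.

**Notation.** We rescale so that $k(x,x)\le1$ on the input and identify a point $x$ with $k(x,\cdot)$. Thus $f(x)=\langle f,x\rangle$ and $\|x\|\le1$. We may replace $\mathcal H$ by the span of the input, so $\dim\mathcal H\le n$. For $x\sim\mathbb P$, let $\mu=\mathbb Ex$ and $\Sigma=\mathbb Exx^\top$. Repeated draws of a point count as separate elements. Implied constants are universal unless stated otherwise.

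## 2 Thinning Algorithms and Kaczmarz Sweeps

The input is a read-only array. We charge unit time for a kernel evaluation, an elementary real operation, or a uniform or Gaussian draw.

**Definition 1 (Error of a thinning algorithm).** An algorithm has *RMS error* at most $\nu$ if $\mathbb E(\mathbb P_{\rm out}f-\mathbb Pf)^2\le\nu^2\|f\|^2$ for all $f\in\mathcal H$. It is *$(\nu,\delta)$-sub-Gaussian* if some event $\mathcal E$ of probability at least $1-\delta$ satisfies
$$\mathbb E[\mathbf 1_{\mathcal E}\exp(\mathbb P_{\rm out}f-\mathbb Pf)]\le\exp(\nu^2\|f\|^2/2)\quad\text{for all }f\in\mathcal H.$$

The second notion is the one used for KT by Shetty et al. and Carrell et al.

**Definition 2 (Kaczmarz sweep).** For $y_1,\dots,y_b$ in the unit ball of $\mathcal H$, put
$$R_0=I,\qquad R_t=(I-y_ty_t^\top)R_{t-1},\qquad \alpha_t(f)=\langle R_{t-1}f,y_t\rangle.$$
Given $u\in\mathcal H$ and $z\in\mathbb R^b$, the procedure $\mathrm{Sweep}(y;u,z)$ performs $u\leftarrow u+(z_t-\langle u,y_t\rangle)y_t$ for $t=b,\dots,1$ and returns the result.

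**Lemma 1 (Sweep identities).** For every $f\in\mathcal H$,
$$f=R_bf+\sum_t\alpha_t(f)y_t,\qquad \|R_bf\|^2+\sum_t\alpha_t(f)^2\le\|f\|^2,\tag{1}$$
$$\langle\mathrm{Sweep}(y;u,z),f\rangle=\langle u,R_bf\rangle+\sum_tz_t\alpha_t(f).\tag{2}$$

If the $y_t$ are points and $u$ is a combination of $q$ points, a sweep takes $O(b(b+q))$ time and $O(b+q)$ memory.

## 3 Select

For a set $S$ of landmarks and $c\in\mathbb R^S$, write $h_c=\sum_{y\in S}c_yy$. We measure how well $S$ approximates $f$ by
$$\rho_S(f)=\min_{c\in\mathbb R^S}\Big\{\mathbb P(f-h_c)^2+\frac{\|f-h_c\|^2+\|c\|^2}{m}\Big\}.\tag{3}$$
Let $L=\lceil\log_2m\rceil$, $b_j=2^j$, and $\omega_{j,t}=t^{1/2}b_j^{-3/2}$. At level $j$, Select draws about $b_j$ candidates. It favors those that the earlier landmarks are estimated to approximate poorly.

> **Algorithm 1: Select.** For $j=0,\dots,L-1$:
>
> 1. Draw $\tau_j$ uniformly from $\{b_j,\dots,2b_j-1\}$, and draw candidates $y_{j,1},\dots,y_{j,\tau_j}$ i.i.d. from $\mathbb P$. If $j=0$, set $S_0=\{y_{0,1}\}$ and skip steps 2 and 3.
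> 2. Draw pilot points $x_1,\dots,x_m$ i.i.d. from $\mathbb P$. For each $a=1,2,3$, use fresh standard normals $\zeta_i,\zeta'_t$ to form
> $$\phi_a=\mathrm{Sweep}\Big((y_{j-1,t})_t;\ m^{-1/2}\sum_i\zeta_ix_i,\ (\sqrt{\omega_{j-1,t}}\,\zeta'_t)_t\Big).$$
> Set $\widehat Q_j(y)=2\sum_a\langle\phi_a,y\rangle^2+4/m$.
> 3. Form $S_j$ by adding each $y_{j,t}$ to $S_{j-1}$ independently with probability $p_{j,t}=\min\{1,\widehat Q_j(y_{j,t})/\omega_{j,t}\}$.

**Theorem 1 (Size and approximation error of Select).** Select takes $O(m^2)$ time and returns sets with $1\le|S_j|\le4m$. Moreover,
$$\sum_{j<L}2^{-j}\,\mathbb E|S_j|\le600\qquad\text{and}\qquad\sum_{j<L}2^j\,\mathbb E\rho_{S_j}(f)\le8\|f\|^2\quad\text{for all }f\in\mathcal H.\tag{4}$$

The proof is in App. B.

**Remark 1 (One inequality removes both logarithms).** The bounds $|S_j|=O(2^j)$ and $\rho_{S_j}(f)=O(2^{-j}\|f\|^2)$ at each level would leave a factor $L$ in each sum. The inequality in (1) shows that a fixed function cannot be hard to approximate at many levels. Applied to the integrand, this gives the second bound in (4). Applied to the candidates, it gives the first.

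## 4 LandmarkThin

LandmarkThin halves its sample $L$ times, using the landmarks $S_j$ in round $j$. Each round works in batches and passes information between batches only through the landmarks. We use the following result to choose signs.

**Lemma 2 (Triplet step; Aden-Ali, 2026, Props. 4–5 and Lem. 6).** Let $\|u\|\le1$ and
$$q_\pm(g)=\tfrac13\min\{1,\exp(\mp\langle g,u\rangle-\|u\|^2/2)\}.$$
For any $g^1,g^2,g^3$, given the numbers $q_\pm(g^a)$, one can draw $d\in\{-1,0,1\}^3$ in constant time so that $\Pr(d^a=\pm1)=q_\pm(g^a)$ and $d^1+d^2+d^3\in\{-1,1\}$. Each transition $g^a\mapsto g^a+d^au$ preserves $\mathcal N(0,I)$.

> **Algorithm 2: Halve$(X,S)$**, for $X=(x_1,\dots,x_N)$ with $N$ even.
>
> 1. Put $v_i=(x_{2i-1}-x_{2i})/2$. Split the indices $i\le N/2$ into batches of size $|S|$, the last possibly smaller.
> 2. Draw $z^1,z^2,z^3\in\mathbb R^S$ independently from $\mathcal N(0,(K_S+I)/2)$, where $K_S$ is the Gram matrix of $S$.
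> 3. For each batch $\beta$:
>    - Compute $\Gamma=(K_\beta+I)/2$, where $K_\beta$ is the joint Gram matrix of $S$ and $(v_i)_{i\in\beta}$.
>    - Extend each $z^a$ independently to $S\cup\beta$, using the conditional law of $\mathcal N(0,\Gamma)$ given the coordinates in $S$.
>    - For each $i\in\beta$, draw $d$ from Lem. 2 with $\langle g^a,u\rangle=z_i^a$ and $\|u\|^2=\Gamma_{ii}$. Update $z^a\leftarrow z^a+d^a\Gamma_{\cdot i}$. Keep $x_{2i-1}$ if $\epsilon_i=\sum_ad^a$ equals $1$, and keep $x_{2i}$ otherwise.
>    - Discard the coordinates of $z^a$ in $\beta$.

> **Algorithm 3: LandmarkThin.**
>
> 1. Run Select to obtain $S_0,\dots,S_{L-1}$.
> 2. Let $X_0$ be the input if $n=m2^L$. Otherwise, let it consist of $m2^L$ fresh i.i.d. draws from $\mathbb P$.
> 3. For $j=0,\dots,L-1$, set $X_{j+1}=\mathrm{Halve}(X_j,S_j)$. Return $X_L$.

The Gaussian vectors in Halve are drawn by the iterative sampler of Lem. 5, with accuracy $\varepsilon=1/(36m^5)$. We call the version with exact Gaussian vectors *ideal*. In the setting of Compress++, where $n=4^L$ and $m=\sqrt n$, the output is a subsequence of the input.

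### 4.1 Integration error and runtime guarantees for LandmarkThin

Our main result is proved in App. C.

**Theorem 2 (Runtime and integration error of LandmarkThin).** In expectation, LandmarkThin uses $O(m^2)$ kernel evaluations and $O(m^2\log m)$ time. It returns $m$ points satisfying
$$\big(\mathbb E(\mathbb P_{\rm out}f-\mathbb Pf)^2\big)^{1/2}\le\frac{51\|f\|}{m}\quad\text{for all }f\in\mathcal H.$$

**Remark 2 (Tails of LandmarkThin).** Pad each $S_j$ with arbitrary input points until $|S_j|\ge2^j/L$. Thm. 2 still holds, and the algorithm is also $(O(\log m/m),m^{-2})$-sub-Gaussian (App. C.4). This matches the parameter of KT-split-Compress.

### 4.2 MMD guarantees for LandmarkThin

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $K/n$, where $K$ is the input kernel matrix.

**Corollary 1 (MMD of LandmarkThin).** For every integer $r\ge1$,
$$\mathbb E\,\mathrm{MMD}^2\le\frac{2501\,r}{m^2}+\frac{145}{m}\sum_{i>r}\sigma_i.$$

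**Remark 3 (Comparison with low-rank thinning).** At fixed confidence and for $m\le n/2$, Thm. 1 of Carrell et al. bounds the squared MMD of a $\nu$-sub-Gaussian algorithm by a quantity of order $\nu^2r+n\sigma_{r+1}/m$. Since $\sum_{i>r}\sigma_i\le n\sigma_{r+1}$, Cor. 1 matches or improves the order of the resulting guarantee for cubic-time GS-Thin.

### 4.3 Optimality of LandmarkThin

Consider algorithms that see the input only through kernel evaluations between input points. Require them to make at most $T$ evaluations in expectation on every input, and to return $m$ input points, with repeats allowed. Let $\mathcal R(n,m,T)$ be the infimum of their worst-case RMS error over kernels and inputs with $k(x,x)\le1$.

**Theorem 3 (Minimax trade-off).** For integers $m\ge2$, $n\ge m^2$, and $T\ge0$,
$$\mathcal R(n,m,T)=\Theta\Big(\frac1m+\frac1{\sqrt{T+m}}\Big).$$

In particular, $\sqrt n$ points cannot guarantee error $o(1/\sqrt n)$, and guaranteeing error $O(1/\sqrt n)$ takes $\Omega(n)$ evaluations. The proof in App. D pairs Thm. 2 with a standard lower bound argument for mean estimation.

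## 5 SweepThin

We now obtain the sub-Gaussian guarantee of KT with no logarithmic overhead in time or memory. SweepThin first estimates $\mu$ by a signed combination of $O(m)$ points. It then selects points whose average tracks that estimate.

> **Algorithm 4: SweepThin$(\delta)$.** Set $\ell=\log(6n^2/\delta)$, $\eta=1/(50\ell)$, $\kappa=\lceil\log m\rceil$, $b=\lceil m/\kappa\rceil$, and $n_t=\lceil b^2/t\rceil$.
>
> 1. Draw $y_1,\dots,y_{b-1}$ and $x_1,\dots,x_{b^2}$ i.i.d. from $\mathbb P$. Writing $\mu_t=n_t^{-1}\sum_{i\le n_t}x_i$, compute $\mathrm{Sweep}(y;\mu_b,(\langle\mu_t,y_t\rangle)_{t<b})$. Let $\widehat\mu$ be the average of $\kappa$ independent copies of this vector.
> 2. Set $w_0=0$. For $t=1,\dots,m$:
>    - Draw fresh independent $x'_t,x''_t\sim\mathbb P$. Put $\bar x_t=(x'_t+x''_t)/2$ and $v_t=(x'_t-x''_t)/2$.
>    - Draw a sign $\epsilon_t$ whose mean is $-\eta\langle w_{t-1},v_t\rangle$ clipped to $[-1,1]$.
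>    - Output $\bar x_t+\epsilon_tv_t\in\{x'_t,x''_t\}$, and set $w_t=w_{t-1}+\bar x_t+\epsilon_tv_t-\widehat\mu$.

**Theorem 4 (Runtime and integration error of SweepThin).** For $\delta\in(0,1)$, SweepThin takes $O(m^2)$ time and $O(m)$ memory in the worst case. It is $(\nu,\delta)$-sub-Gaussian with
$$\nu=\frac{39\sqrt{\log(6n^2/\delta)}}{m}.$$

The proof is in App. E.

**Remark 4 (MMD of SweepThin).** Let $\mathcal C$ be a finite subset of the unit ball of $\mathcal H$. Suppose each function in that ball is within $\varepsilon$ of a member of $\mathcal C$, uniformly over the input. Chernoff and union bounds give
$$\mathrm{MMD}\le2\varepsilon+\nu\sqrt{2\log(|\mathcal C|/\delta')}$$
with probability at least $1-\delta-\delta'$. For $m=\sqrt n$, this is the covering-number guarantee for target KT (Dwivedi and Mackey, 2022) up to a constant. It is obtained in $O(n)$ time, compared with $O(n\log^3n)$ for KT-Compress++.

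## 6 Discussion and Conclusions

Linearly many kernel evaluations are necessary and sufficient to compress $n$ points to $\sqrt n$ points with the optimal order of RMS integration error. Linear total time suffices for the sub-Gaussian error of KT.

Unlike Compress++, our algorithms need random access to the input and do not accelerate an arbitrary thinning routine. We have not optimized the constants or run experiments. Two questions remain open. Can $O(m^2)$ evaluations give sub-Gaussian parameter $O(1/m)$? Can the logarithm in the arithmetic cost of LandmarkThin, which comes only from Gaussian sampling, be removed?

## References

- I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
- R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.
- B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.
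- A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. *ICML*, 2025.
- R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Relat. Fields*, 2019.
- R. Dwivedi, L. Mackey. Kernel thinning. arXiv:2105.05842, 2021.
- R. Dwivedi, L. Mackey. Generalized kernel thinning. *ICLR*, 2022.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- A. Gong, A. M. Carrell, R. Dwivedi, L. Mackey. Express language modeling. arXiv:2606.10944, 2026.
- S. Hayakawa, H. Oberhauser, T. Lyons. Sampling-based Nyström approximation and kernel quadrature. arXiv:2301.09517, 2023.
- Y. P. Liu, A. Sah, M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.
- C. Musco, C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
- J. Quiñonero-Candela, C. E. Rasmussen. A unifying view of sparse approximate Gaussian process regression. *JMLR*, 2005.
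- A. Shetty, R. Dwivedi, L. Mackey. Distribution compression in near-linear time. *ICLR*, 2022.
- D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# Appendix

## A Proof of Lem. 1: Sweep identities

We have $R_tf=R_{t-1}f-\alpha_t(f)y_t$, and hence
$$\|R_tf\|^2=\|R_{t-1}f\|^2-(2-\|y_t\|^2)\alpha_t(f)^2.$$
Summing both identities gives (1). Step $t$ of the sweep maps $u$ to $u'=(I-y_ty_t^\top)u+z_ty_t$, so $\langle u',R_{t-1}f\rangle=\langle u,R_tf\rangle+z_t\alpha_t(f)$. Iterating gives (2). ∎

## B Proof of Thm. 1: Size and approximation error of Select

Let $\mathcal Y$ denote all the candidates and all the $\tau_j$. Let $R^{(j)}$ and $\alpha_{j,t}$ be the final operator and the coefficients of Def. 2 for the candidates at level $j$. Define
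$$Q_j(f)=\mathbb P(R^{(j)}f)^2+\sum_{t\le\tau_j}\omega_{j,t}\alpha_{j,t}(f)^2+\frac{\|f\|^2}{m}.$$
We show that these forms are summable, that $\widehat Q_j$ estimates $Q_{j-1}$, and that $Q_j$ dominates $\rho_{S_j}$ on average.

### B.1 Summability

For an infinite i.i.d. sequence from $\mathbb P$, put $D_t=\mathbb E\alpha_t(f)^2=\mathbb E\,\mathbb P(R_{t-1}f)^2$. By (1), $\sum_tD_t\le\|f\|^2$. The candidates at level $j$ are the first $\tau_j$ terms of such a sequence, with $\tau_j$ independent of it. Therefore
$$b_j\,\mathbb EQ_j(f)\le\sum_{b_j<t\le2b_j}D_t+\sum_{t<2b_j}\sqrt{t/b_j}\,D_t+\frac{b_j}{m}\|f\|^2.$$
The ranges in the first sum are disjoint for different $j$. For fixed $t$,
$$\sum_{j:\,2b_j>t}\sqrt{t/b_j}\le\frac{\sqrt2}{1-2^{-1/2}}<5.$$
Since also $\sum_{j<L}b_j<2m$, we obtain
$$\sum_{j<L}b_j\,\mathbb EQ_j(f)\le8\|f\|^2.\tag{5}$$

### B.2 Accuracy of the scores

We claim that, for $j\ge1$ and $\|y\|\le1$,
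$$\mathbb E[\widehat Q_j(y)\mid\mathcal Y]\le6Q_{j-1}(y)+\frac4m,\qquad \mathbb E\Big[\frac1{\widehat Q_j(y)}\,\Big|\,\mathcal Y\Big]\le\frac1{Q_{j-1}(y)+1/m}.\tag{6}$$

Condition on $\mathcal Y$. Put $F_i=\langle R^{(j-1)}y,x_i\rangle^2\in[0,1]$, let $\bar F$ be their average over the pilot, and put $A=\sum_t\omega_{j-1,t}\alpha_{j-1,t}(y)^2$. By (2), given the pilot, the variables $\langle\phi_a,y\rangle$ are independent $\mathcal N(0,\bar F+A)$. Thus $\widehat Q_j(y)$ has the law of $2\big((\bar F+A)\chi_3^2+2/m\big)$. This gives the first bound.

For the second, $W=1/\chi_3^2$ has mean one, and $w\mapsto w/(\bar F+A+2w/m)$ is concave on $(0,\infty)$. Jensen's inequality gives
$$\mathbb E[1/\widehat Q_j(y)]\le\tfrac12\mathbb E[1/H],\qquad H=\bar F+A+2/m.$$
Clearly $(A+2/m)\,\mathbb E[1/H]\le1$. If $F_0$ is a further independent copy of $F_1$, then $H\ge m^{-1}(1+\sum_{i=0}^mF_i)$. By exchangeability,
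$$\mathbb EF_0\cdot\mathbb E[1/H]\le m\,\mathbb E\frac{F_0}{1+\sum_{i=0}^mF_i}\le\frac m{m+1}\le1.$$
Add these two bounds and use $Q_{j-1}(y)+1/m\le\mathbb EF_0+A+2/m$ to obtain (6).

### B.3 Approximation error

We prove by induction on $j$ that, for every realization of $\mathcal Y$,
$$\mathbb E[\rho_{S_j}(f)\mid\mathcal Y]\le Q_j(f)\quad\text{for all }f\in\mathcal H.\tag{7}$$
Together with (5), this gives the second bound in (4).

Enlarge $\mathcal H$ by one orthonormal coordinate $e_y$ for each candidate $y$, and write $\bar y=(y,e_y)$. Give the enlarged space the Hilbert norm
$$\|(g,c)\|_*^2=\mathbb Pg^2+(\|g\|^2+\|c\|^2)/m.$$
Then $\rho_{S_j}(f)$ is the squared distance from $(f,0)$ to $U_j=\operatorname{span}\{\bar y:y\in S_j\}$.

Fix $j$ and $f$, and abbreviate $y_t=y_{j,t}$ and $\alpha_t=\alpha_{j,t}(f)$. Put $r_0=(R^{(j)}f,-\sum_t\alpha_te_{y_t})$. By (1),
$$(f,0)=r_0+\sum_t\alpha_t\bar y_t,\qquad\|r_0\|_*^2\le\mathbb P(R^{(j)}f)^2+\|f\|^2/m.\tag{8}$$
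For $j=0$ the only candidate is kept, so (8) proves (7).

For $j\ge1$, let $r_t$ be the component of $\bar y_t$ orthogonal to $U_{j-1}$ in the $*$-inner product. The coordinate $e_{y_t}$ is new, so
$$\|r_t\|_*^2=\rho_{S_{j-1}}(y_t)+1/m.$$
Let $B_t$ indicate that $y_t$ is kept. The vector
$$\sum_t\alpha_t(\bar y_t-r_t)+\sum_t\alpha_t\frac{B_t}{p_{j,t}}r_t$$
lies in $U_j$. Subtracting it from $(f,0)$ leaves $r_0+\sum_t\alpha_t(1-B_t/p_{j,t})r_t$. Average the squared norm of this remainder over the independent $B_t$, and use $1/p_{j,t}-1\le\omega_{j,t}/\widehat Q_j(y_t)$. This gives
$$\mathbb E_B\,\rho_{S_j}(f)\le\|r_0\|_*^2+\sum_t\omega_{j,t}\alpha_t^2\,\frac{\rho_{S_{j-1}}(y_t)+1/m}{\widehat Q_j(y_t)}.$$

Given $\mathcal Y$, the score $\widehat Q_j$ depends only on a fresh pilot and fresh normals, so it is independent of $S_{j-1}$. By (6) and the induction hypothesis applied to $y_t$, each ratio has conditional mean at most one. Now (8) gives (7).

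### B.4 Size and runtime

Let $\Delta_j$ be the number of landmarks added at level $j$, so $\Delta_0=1$. For $j\ge1$, the candidates at level $j$ are independent of those at level $j-1$. Also, $\sum_{t<2b_j}1/\omega_{j,t}\le2\sqrt2\,b_j^2$. Hence (6) gives, with an independent $y\sim\mathbb P$,
$$\mathbb E\Delta_j/b_j\le2\sqrt2\,\big(12\,b_{j-1}\mathbb EQ_{j-1}(y)+4b_j/m\big).$$
Apply (5) with $f=y$ and average over $y$ to get
$$\sum_{j<L}\frac{\mathbb E|S_j|}{b_j}\le2\sum_{j<L}\frac{\mathbb E\Delta_j}{b_j}\le2\big(1+2\sqrt2\,(96+8)\big)<600.$$

There are fewer than $4m$ candidates in total. The sweeps and scores at level $j$ take $O(b_jm)$ time, which sums to $O(m^2)$. ∎

## C Proof of Thm. 2: Runtime and integration error of LandmarkThin

We analyze one ideal halving round, sum over the rounds, and then replace the exact Gaussian vectors. The argument also proves Cor. 1 and Rem. 2.

### C.1 One ideal round

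Write $\mathbb P_X$ for the empirical distribution of $X$.

**Lemma 3 (Error of Halve).** Let $X'$ be the output of ideal Halve$(X,S)$, where $|X|=N$. Each point is kept with probability $1/2$. For all $f\in\mathcal H$ and $c\in\mathbb R^S$,
$$\mathbb E(\mathbb P_{X'}f-\mathbb P_Xf)^2\le\frac{144}{N}\mathbb P_X(f-h_c)^2+\frac{288}{N^2}\big(\|h_c\|^2+\|c\|^2\big).\tag{9}$$

*Proof.* Give $\mathcal H\oplus\mathbb R^S$ its ordinary inner product. Let $U$ be the span of the vectors $\bar y=(y,e_y)$ for $y\in S$, let $\Pi$ be the orthogonal projection onto $U$, and put $\bar v_i=(v_i,0)$. Form the space
$$\mathcal U=U\oplus\Big(\bigoplus_\beta U^\perp\Big)\oplus\mathbb R^{N/2},$$
which has one copy of $U^\perp$ for each batch. For $y\in S$ and $i\in\beta$, define
$$u_y=2^{-1/2}(\bar y,0,0),\qquad u_i=2^{-1/2}\big(\Pi\bar v_i,\ (I-\Pi)\bar v_i\text{ in copy }\beta,\ e_i\big).$$
These vectors have norm at most one. Those indexed by $S\cup\beta$ have Gram matrix $\Gamma$.

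Start three independent standard Gaussians $G^1,G^2,G^3$ in $\mathcal U$, and apply the step of Lem. 2 along $u_1,u_2,\dots$ in turn. We claim that ideal Halve simulates this process, with $z^a$ recording the inner products of $G^a$ with the $u_y$ and $u_i$.

The initial laws and the updates within a batch agree by construction. At the start of batch $\beta$, the process has neither read nor changed the components of $G^a$ in copy $\beta$ or in the coordinates $(e_i)_{i\in\beta}$. These components are therefore standard Gaussian, independent of the history, and independent across $a$. The component in $U$ is determined by $(z^a_y)_{y\in S}$, because the $u_y$ form a basis of $U$. So the new inner products have exactly the conditional law used by Halve.

By Lem. 2, each $G^a$ remains marginally standard Gaussian. Consequently, for every $\theta\in\mathcal U$,
$$\sum_i\epsilon_i\langle\theta,u_i\rangle=\sum_{a=1}^3\langle\theta,G^a_{\rm end}-G^a_{\rm start}\rangle\tag{10}$$
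is a sum of six $\mathcal N(0,\|\theta\|^2)$ variables. It has mean zero and second moment at most $36\|\theta\|^2$.

Taking $\theta=(0,0,e_i)$ gives $\mathbb E\epsilon_i=0$. Next take
$$\theta=\sqrt2\,\big((h_c,c),\ 0,\ (\langle f-h_c,v_i\rangle)_i\big).$$
Since $(h_c,c)\in U$, we have $\langle\theta,u_i\rangle=\langle f,v_i\rangle$. Moreover,
$$\|\theta\|^2\le2(\|h_c\|^2+\|c\|^2)+N\,\mathbb P_X(f-h_c)^2.$$
Finally, $\mathbb P_{X'}f-\mathbb P_Xf=\frac2N\sum_i\epsilon_i\langle f,v_i\rangle$, which proves (9). ∎

### C.2 Summing over the rounds

**Lemma 4 (Error of ideal LandmarkThin).** The ideal algorithm satisfies $\mathbb E\mathbb P_{\rm out}=\mathbb P$ and
$$\mathbb E(\mathbb P_{\rm out}f-\mathbb Pf)^2\le\min\Big\{\frac{2497\|f\|^2}{m^2},\ \frac{145\,\mathbb Pf^2}{m}\Big\}.\tag{11}$$

*Proof.* Condition on all the landmarks. By Lem. 3, the sequence $\mathbb P,\mathbb P_{X_0},\dots,\mathbb P_{X_L}$ is a martingale. In particular, $\mathbb P_{X_j}$ has conditional mean $\mathbb P$, and the second moments of the increments add. The first increment contributes at most $\mathbb Pf^2/m^2$.

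Put $N_j=|X_j|=m2^{L-j}$. For $j<L$ we have $N_j\ge2m$ and $1/N_j\le2^j/m^2$. In round $j$, apply (9) with the minimizer $c$ of (3), which depends only on $f$ and $S_j$. Since $\|h_c\|^2\le2\|f\|^2+2\|f-h_c\|^2$, the round contributes at most
$$\frac{288}{N_j}\rho_{S_j}(f)+\frac{576}{N_j^2}\|f\|^2.$$
Average over the landmarks, and use (4) and $\sum_{j<L}N_j^{-2}\le1/(3m^2)$. The total is at most $(1+2304+192)\|f\|^2/m^2$.

For the second bound, take $c=0$ in every round and use $\sum_{j<L}1/N_j\le1/m$. ∎

### C.3 Sampling the Gaussian vectors

**Lemma 5 (Conditional Gaussian sampling).** Let $K$ be a given $q\times q$ positive semidefinite matrix with diagonal entries at most one. Let $Z\sim\mathcal N(0,(K+I)/2)$, $J\subset\{1,\dots,q\}$, $z\in\mathbb R^J$, and $\varepsilon\in(0,1)$. In $O(q^2\log(3q/\varepsilon))$ time, one can sample within total variation distance $\varepsilon(1+\|z\|)$ of the law of $Z_{J^c}$ given $Z_J=z$.

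*Proof.* Write $Z=Z'+Z''$ with independent Gaussian summands, where $Z''_J=0$ and $Z''_{J^c}\sim\mathcal N(0,I/4)$. The covariance of $Z'$ is at least $I/4$. It is the Gram matrix of a basis $a_1,\dots,a_q$ of $\mathbb R^q$ with $\|a_i\|\le1$.

Store a vector $g$ through its inner products with this basis. An *update at $i$* moves $g$ along $a_i$ until $\langle g,a_i\rangle$ takes a prescribed value. It costs $O(q)$ time and needs only the Gram matrix.

Suppose $i$ is uniform on a nonempty set $J'$, and $\Delta$ lies in the span of $(a_i)_{i\in J'}$. Then $\sum_{i\in J'}\langle\Delta,a_i\rangle^2\ge\|\Delta\|^2/4$. Hence projecting $\Delta$ onto $a_i^\perp$ multiplies its expected squared norm by at most $1-1/(4q)$.

Set $M=\lceil8q\log(3q/\varepsilon)\rceil$ and $\gamma=e^{-M/(8q)}$. The sampler has two phases.

First, start at zero and perform $M$ updates at uniform indices, with fresh prescribed values drawn from $\mathcal N(0,\|a_i\|^2)$. Call the result $g$. The same updates applied to an independent standard Gaussian start produce a standard Gaussian $g^*$. Each update projects the difference of the two chains onto $a_i^\perp$. Thus $\mathbb E\|g-g^*\|\le\gamma\sqrt q$ and $\mathbb E\|g\|\le2\sqrt q$.

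Second, if $J$ is nonempty, perform $M$ updates at uniform $i\in J$, with prescribed values $z_i$. Call the final vector $g'$. Let $\pi$ be the projection onto the affine space $\{x:\langle x,a_i\rangle=z_i\text{ for }i\in J\}$. These updates leave the projection $\pi g$ unchanged and contract the distance to it as above. Since $\|g-\pi g\|\le\|g\|+\|\pi0\|\le\|g\|+2\|z\|$, we get
$$\mathbb E\|g'-\pi g^*\|\le\gamma(3\sqrt q+2\|z\|).$$

Return $(\langle g',a_i\rangle)_{i\notin J}$ plus an independent $\mathcal N(0,I/4)$ vector. With $\pi g^*$ in place of $g'$, this output would have the exact conditional law. Two Gaussians with covariance $I/4$ are at total variation distance at most the distance between their means. The error is therefore at most $\sqrt q\,\mathbb E\|g'-\pi g^*\|\le\varepsilon(1+\|z\|)$. ∎

### C.4 Completing the proofs

**Error.** LandmarkThin calls the sampler at most $3\sum_{j<L}(N_j/2+1)\le12m^2$ times. In the ideal process, given the input to a round, each conditioning vector has law $\mathcal N(0,(K_S+I)/2)$. Its expected norm is at most $\sqrt{|S|}\le2\sqrt m$.

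Couple the two processes call by call until they first differ. By Lem. 5, they differ with probability at most
$$12m^2(1+2\sqrt m)\,\varepsilon\le m^{-2}.$$
The integration error never exceeds $2\|f\|$. So (11) gives mean squared error at most $2501\|f\|^2/m^2$, and $2501<51^2$.

**Cost.** Put $s_j=|S_j|\le2N_j$. Round $j$ has $\lceil N_j/(2s_j)\rceil$ batches. Each takes $O(s_j^2)$ kernel evaluations and $O(s_j^2\log m)$ time. The round therefore takes $O(N_js_j)$ evaluations and $O(N_js_j\log m)$ time. Since $N_j\le2m^2/2^j$, (4) gives $\sum_jN_j\mathbb Es_j\le1200m^2$. Select adds $O(m^2)$ time. This proves Thm. 2.

**Cor. 1.** Let $(f_i)$ be an orthonormal eigenbasis of $\Sigma$. Then $\mathbb Pf_i^2=\sigma_i$ and $\mathrm{MMD}^2=\sum_i(\mathbb P_{\rm out}f_i-\mathbb Pf_i)^2$. Use the first bound in (11) for $i\le r$ and the second for $i>r$. Since $\mathrm{MMD}\le2$, the coupling adds at most $4/m^2$.

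**Rem. 2.** Padding cannot increase $\rho_{S_j}$, and it adds $O(1)$ to the first sum in (4). With $\bar f=(f,0)$, take $\theta=\sqrt2\,(\Pi\bar f,((I-\Pi)\bar f)_\beta,0)$ in (10). Then $\langle\theta,u_i\rangle=\langle f,v_i\rangle$ and $\|\theta\|^2\le2\lceil N_j/(2s_j)\rceil\|f\|^2$. By Hölder's inequality, round $j$ is conditionally sub-Gaussian with squared parameter
$$288\lceil N_j/(2s_j)\rceil/N_j^2=O(L/m^2).$$
These squared parameters add over the $L$ ideal rounds. Take $\mathcal E$ to be the event, on the coupled probability space, that the two processes agree. ∎

## D Proof of Thm. 3: Minimax trade-off

**Upper bound.** Let $C_0m^2$ bound the expected number of evaluations made by ideal LandmarkThin. Put
$$s=\max\{1,\min(m,\lfloor T/(C_0m)\rfloor)\}.$$
Split $m$ into $\lceil m/s\rceil$ positive parts $m_i\le s$. Run the ideal algorithm independently with each output size $m_i$, using one uniform draw when $m_i=1$, and concatenate the outputs.

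The expected cost is zero if $s=1$, and at most $C_0ms\le T$ otherwise. By Lem. 4 the runs are unbiased. For $\|f\|\le1$, the mean squared error is therefore at most $2497\lceil m/s\rceil/m^2=O(1/(ms))$. Finally, $ms=\Omega(\min\{m^2,T+m\})$.

**Lower bound.** Use points in $\{0,1\}$, the kernel $k(x,y)=xy$, and the unit-norm function $f(x)=x$.

An input with $\lfloor n/(2m)\rfloor$ ones has $\mathbb Pf\in[1/(4m),1/(2m)]$. Since $\mathbb P_{\rm out}f$ is a multiple of $1/m$, we get $\mathcal R\ge1/(4m)$.

Put $q=4T+m$. If $n<2q$, then $T+m>m^2/8$, and the preceding bound suffices. Suppose instead that $n\ge2q$. Draw $p$ uniformly from $[0,1]$, draw the input i.i.d. Bernoulli$(p)$, and condition on the algorithm's independent random seed as part of the revealed information.

Reveal every point involved in the algorithm's first $2T$ evaluations. If it needs no more evaluations, also reveal its output points. Then reveal further points until exactly $q$ are known. Each revealed index is determined by earlier information. Given $p$, the revealed values are therefore i.i.d. Bernoulli$(p)$, and the remaining values are independent of them with the same law.

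The number $Y$ of revealed ones is thus uniform on $\{0,\dots,q\}$. With $\widehat p=(Y+1)/(q+2)$, the beta-binomial variance formula gives
$$\operatorname{Var}(\mathbb Pf\mid\text{revealed information})=\widehat p(1-\widehat p)\frac{(n-q)(n+2)}{n^2(q+3)}\ge\frac{\widehat p(1-\widehat p)}{2(q+3)}.$$

The algorithm makes at most $2T$ evaluations with probability at least $1/2$. Also, $\widehat p\in[1/16,15/16]$ with probability at least $3/4$. The intersection of these events has probability at least $1/4$. The revealed information determines whether it occurs and, on it, determines $\mathbb P_{\rm out}f$. The mean squared error is therefore at least
$$\frac14\cdot\frac{15}{256}\cdot\frac1{2(q+3)}=\Omega\Big(\frac1{T+m}\Big).\qquad∎$$

## E Proof of Thm. 4: Runtime and integration error of SweepThin

Say that a random vector $Z$ has *parameter $s$ on $\mathcal E$* if $\mathbb E[\mathbf 1_{\mathcal E}e^{\langle f,Z\rangle}]\le e^{s^2\|f\|^2/2}$ for all $f$. By Hölder's inequality, parameters add under summation, on the intersection of the events.

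### E.1 A concentration lemma

The following facts are standard. Part (b) is the self-normalization argument of Bercu and Touati (2008).

**Lemma 6 (Quadratic variations).** Let $(Z_i)$ be a finite adapted sequence in $\mathcal H$ with $\|Z_i\|\le B$. Put $W=\sum_iZ_iZ_i^\top$ and $V=\sum_i\mathbb E_{i-1}Z_iZ_i^\top$.

(a) Each of the bounds $W\preceq2V+B^2\ell I$ and $V\preceq2W+2B^2\ell I$ fails with probability at most $ne^{-\ell}$.

(b) If $\mathbb E_{i-1}Z_i=0$ for all $i$, then $\sum_iZ_i$ has parameter $s$ on $\{V+W\preceq s^2I\}$.

*Proof.* (a) Put $A_i=Z_iZ_i^\top/B^2$. For $\lambda=\pm1$, convexity on $[0,1]$ and operator monotonicity of the logarithm give
$$\log\mathbb E_{i-1}e^{\lambda A_i}\preceq(e^\lambda-1)\mathbb E_{i-1}A_i.$$
For fixed self-adjoint $H$ and random self-adjoint $A$, we have $\mathbb E\operatorname{tr}e^{H+A}\le\operatorname{tr}\exp(H+\log\mathbb Ee^A)$ (Tropp, 2012, Cor. 3.3). Applying this conditionally at each step yields
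$$\mathbb E\operatorname{tr}\exp\big((\lambda W-(e^\lambda-1)V)/B^2\big)\le n.$$
Markov's inequality proves both claims, since $e-1\le2$ and $(1-e^{-1})^{-1}\le2$.

(b) The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Applying it conditionally with $x=\langle f,Z_i\rangle$ gives
$$\mathbb E\exp\Big(\sum_i\langle f,Z_i\rangle-\tfrac12\langle f,(V+W)f\rangle\Big)\le1.$$
Restricting to the stated event proves the claim. ∎

### E.2 Error of the mean estimate

Consider one of the $\kappa$ copies. Define vectors in $\mathbb R^{b^2}$ by $a_0=0$ and $a_{t,i}=\mathbf 1[i\le n_t]/n_t$ for $1\le t\le b$. Use (2), the identity $\alpha_t(f)y_t=R_{t-1}f-R_tf$, and summation by parts. They show that this copy contributes $\sum_iZ_i$ to $\widehat\mu-\mu$, where
$$Z_i=\frac1\kappa\sum_{t=1}^b(a_{t,i}-a_{t-1,i})R_{t-1}^\top(x_i-\mu).$$

Given the $y_t$ of all copies, these vectors are independent and centered. For fixed $i$, the sequence $a_{t,i}$ increases to at most $1/b$ and may then drop to zero. Its total variation is at most $2/b$, so $\|Z_i\|\le4/(\kappa b)\le4/m$.

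For $1\le s\le t$ we have $\langle a_s,a_t\rangle=1/n_s$. The differences $a_t-a_{t-1}$ are therefore orthogonal, with squared norms $1/n_t-1/n_{t-1}$, where $1/n_0=0$. These squared norms are at most $2/b^2$, because $(t-1)/b^2\le1/n_t\le t/b^2$ for $t\le b$. The total conditional covariance thus satisfies
$$V\preceq\frac2{m^2}V',\qquad V'=\sum_{\rm copies}\sum_{t=1}^bR_{t-1}^\top\Sigma R_{t-1}.$$

For the analysis, append one more independent draw $y_b$ to each copy. The vectors $R_{t-1}^\top y_t$ have norm at most one, and their conditional second moments sum to $V'$. By (1), their outer products sum to at most $\kappa I\preceq\ell I$. So Lem. 6(a) gives $V'\preceq4\ell I$, except with probability $ne^{-\ell}$.

Now apply Lem. 6(a) to the $Z_i$. On an event $\mathcal E_\star$ of probability at least $1-2ne^{-\ell}$, we have $V\preceq8\ell m^{-2}I$ and $W\preceq32\ell m^{-2}I$. By Lem. 6(b),
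$$m(\widehat\mu-\mu)\text{ has parameter }\sqrt{40\ell}\text{ on }\mathcal E_\star.\tag{12}$$

### E.3 Error of the tracking stage

Let $\xi_t$ be $\epsilon_t$ minus the clipped mean with which it was drawn. Define $\widetilde w_0=0$ and
$$\widetilde w_t=(I-\eta v_tv_t^\top)\widetilde w_{t-1}+\xi_tv_t+(\bar x_t-\mu)-(\widehat\mu-\mu).$$
If $\eta|\langle\widetilde w_{t-1},v_t\rangle|\le1$ for all $t$, induction shows that no clipping occurs and $w_t=\widetilde w_t$ throughout.

Fix $t$. Put $M_s=(I-\eta v_tv_t^\top)\cdots(I-\eta v_{s+1}v_{s+1}^\top)$ for $s<t$, and $M_t=I$. Then
$$\widetilde w_t=\sum_{s\le t}\xi_sM_sv_s+\sum_{s\le t}M_s(\bar x_s-\mu)-\sum_{s\le t}M_s(\widehat\mu-\mu).\tag{13}$$
Applying (1) to the sequence $\sqrt\eta\,v_t,\dots,\sqrt\eta\,v_1$ gives
$$\sum_{s\le t}M_sv_sv_s^\top M_s^\top\preceq\eta^{-1}I=50\ell I.\tag{14}$$
We bound the three sums in (13) separately.

*First sum.* Given $\widehat\mu$ and all the pairs, the $\xi_s$ are martingale differences with conditional ranges of length two. Hoeffding's lemma and (14) give parameter $\sqrt{50\ell}$.

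*Second sum.* Reveal the pairs in the order $t,t-1,\dots,1$, so that $M_s$ is predictable. The vectors $\bar x_s-\mu$ and $v_s$ are centered and have the same covariance. Hence the sequences $M_s(\bar x_s-\mu)$ and $M_sv_s$ have the same operator $V$ in Lem. 6.

Apply part (a) to $M_sv_s$ and use (14) to get $V\preceq102\ell I$. Apply it to $M_s(\bar x_s-\mu)$, whose norm is at most two, to get $W\preceq208\ell I$. The second sum therefore has parameter $\sqrt{310\ell}$ on an event $\mathcal E_t$ of probability at least $1-2ne^{-\ell}$. This event depends only on the first $t$ pairs.

*Third sum.* The operator $\sum_sM_s$ has norm at most $m$ and is independent of the first stage. By (12), this sum has parameter $\sqrt{40\ell}$ on $\mathcal E_\star$.

Since $\sqrt{50}+\sqrt{310}+\sqrt{40}<32$, the vector $\widetilde w_t$ has parameter $32\sqrt\ell$ on $\mathcal E_\star\cap\mathcal E_t$. The next vector $v_{t+1}$ is independent of $\widetilde w_t$ and of these events. Chernoff's bound gives
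$$\Pr\big(\mathcal E_\star\cap\mathcal E_t\cap\{|\langle\widetilde w_t,v_{t+1}\rangle|>50\ell\}\big)\le2e^{-2500\ell/2048}\le2e^{-\ell}.$$

Let $\mathcal E$ be the event that $\mathcal E_\star,\mathcal E_1,\dots,\mathcal E_m$ all hold and $w_m=\widetilde w_m$. Then
$$\Pr(\mathcal E^c)\le\big(2n(m+1)+2m\big)e^{-\ell}\le\delta.$$
If $\mu_{\rm out}$ is the mean of the output points, then $m(\mu_{\rm out}-\mu)=w_m+m(\widehat\mu-\mu)$. On $\mathcal E$, this vector has parameter $(32+\sqrt{40})\sqrt\ell\le39\sqrt\ell$, as claimed.

### E.4 Runtime and memory

One copy in the first stage takes $O(b^2+\sum_tn_t)=O(b^2\kappa)$ time. Since $\kappa b\le2m$, all copies together take $O(m^2)$ time.

The numbers $\langle\mu_t,y_t\rangle$ can be accumulated as the $x_i$ are drawn. Only $x_1,\dots,x_b$, the $y_t$, and these running sums need to be stored. Thus each copy uses $O(b)$ memory, and $\widehat\mu$ is a combination of at most $4m$ points.

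Each $w_t$ is a combination of at most $5m$ points. The second stage therefore takes $O(m)$ time per step and $O(m)$ memory. ∎
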